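\documentclass[acmsmall,nonacm]{acmart}
\floatstyle{ruled}
\newfloat{algorithm}{tbp}{loa}
\floatname{algorithm}{Algorithm}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dist}{\mathtt{d}}
\newcommand{\err}{\mathrm{err}}

\begin{document}

\title{The Price of Post-Processing under Mandated Disclosure}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A curator who must publish certain statistics exactly can build them into the privacy mechanism, as in the congenial approach of Gong and Meng, or can take an ordinary differentially private measurement and bring in the exact statistics afterwards. We show that the second route can be polynomially less accurate, whatever measurement and post-processing are chosen. The task is a routine one: given the exact populations of $B$ places, tabulate into $K$ categories the residents of the places whose population reaches a threshold $h$. Conditioning achieves error $O(1/\epsilon)$ per cell. For $\epsilon\le1$, $h\ge 5K/\epsilon$ and at least $Bh$ records, the best worst-case error under post-processing is $\min\{\sqrt B/\epsilon,\sqrt K/\epsilon^2\}$ up to logarithmic factors, under both pure and zero-concentrated differential privacy. A lower bound of order $\sqrt{\min\{B,K\}}$ persists at every fixed budget when $h>K$. The proofs rest on an uncertainty principle. We also determine up to a constant factor, for every additive invariant, the worst-case pure privacy budget needed to rewrite a congenial mechanism as post-processing, provided the $n$ records are sufficiently detailed and $\epsilon n$ is at least logarithmic. For a fixed number $m$ of exact group totals, this budget is of order $\epsilon n^{m/(m+1)}$.
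\end{abstract}

\maketitle

\section{Noise first, truth later}\label{sec:intro}

\subsection{Two ways to honor a mandate}

Statistical agencies make two promises. They promise respondents that a release will say little about any one of them. They also promise the public that some figures, such as the populations used for apportionment, will be reported as counted. Differential privacy \cite{dmns} gives the first promise a precise meaning. The figures covered by the second are called \emph{invariants}.

The usual way to keep both promises is to keep them in turn. The curator first takes a differentially private measurement and then combines it with the invariants. The Census Bureau's TopDown algorithm follows this pattern \cite{topdown}. Gong and Meng \cite{gm} argued for a single phase, in which the mechanism is conditioned on agreeing with the invariants, and called the result \emph{congenial}. A photographer faces a similar choice between aiming at a detail and taking a wide shot to be enlarged later. The second habit is harmless only if the wide shot can record enough.

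Gong and Meng compared the two approaches on a two-bin histogram, where conditioning has half the variance of least squares projection. That comparison leaves open whether the fault lies with the projection, with the measurement, or with the use of two phases. Later work analyzed the errors of projections \cite{zhu,seeman}, designed mechanisms adapted to invariants \cite{subspace,integer,semi}, and made precise what privacy subject to invariants means \cite{bgm,semi,seeman}. We know of no earlier result that rules out a cleverly designed two-phase procedure matching conditioning up to a constant.

\subsection{What the order of operations costs}

We prove that no such procedure exists, even for an everyday tabulation. Suppose that the populations of $B$ places are invariant, and that a place is called urban if it has at least $h$ residents. We want a table of the urban population in $K$ categories. Conditioning gives error $O(1/\epsilon)$ per cell. For $\epsilon\le1$ and places that are not too small, Theorem~\ref{thm:main} shows that every two-phase procedure has worst-case error at least a constant times
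\begin{equation}\label{eq:rate}
\Delta=\min\left\{\frac{\sqrt B}{\epsilon},\ \frac{\sqrt K}{\epsilon^2}\right\},
\end{equation}
and that $\Delta$ is attainable up to logarithmic factors. For a single count over many places, post-processing therefore squares the error. For a detailed table, nothing is substantially better than adding up the noisy tables of the individual places. No fixed increase in the budget closes the gap (Theorem~\ref{thm:large}).

These bounds allow the first phase to see the entire confidential database, including the invariants, and to be adaptive and computationally unbounded. They do not require the final answer to be unbiased, nonnegative or integral.

Gong and Meng end their article by asking how the invariant information can be separated from the residual information in a database. One reading of their question is whether every congenial release is a function of the invariants and an ordinary private release. Theorem~\ref{thm:factor} determines the budget this requires in the worst case, for every additive invariant and sufficiently detailed records. When $\epsilon$ is not too small, a single exact total already inflates the budget by a factor of order $\sqrt n$.

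\subsection{Congenial and two-phase mechanisms}

A database $x\in\mathcal X$ consists of $n$ records from a finite set, and $\dist(x,x')$ is the number of records in which two databases differ. A mechanism $M$ is \emph{$\epsilon$-differentially private} if
\begin{equation}\label{eq:dp}
P\left(M(x)\in\mathcal E\right)\le e^{\epsilon\,\dist(x,x')}P\left(M(x')\in\mathcal E\right)
\end{equation}
for all $x,x'$ and all measurable $\mathcal E$. It is \emph{$\rho$-zero-concentrated differentially private} ($\rho$-zCDP) if, whenever $\dist(x,x')=1$, the R\'enyi divergence of each order $\lambda>1$ between $M(x)$ and $M(x')$ is at most $\rho\lambda$.

We use four facts from Bun and Steinke \cite{zcdp}. An $\epsilon$-differentially private mechanism is $\epsilon^2/2$-zCDP. The parameters $\rho$ add under adaptive composition. Gaussian noise of variance $\sigma^2$ makes a query of $\ell_2$ sensitivity $D$ satisfy $D^2/(2\sigma^2)$-zCDP. Finally, under $\rho$-zCDP the Kullback--Leibler divergence between $M(x)$ and $M(x')$ is at most $\rho\,\dist(x,x')^2$.

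Let $T(x)$ denote the invariants.

\begin{definition}
A mechanism is \emph{$\epsilon$-congenial} if \eqref{eq:dp} holds whenever $T(x)=T(x')$. A mechanism is \emph{two-phase} if it has the form
\[
M(x)=f\left(R(x),T(x)\right),
\]
where the \emph{measurement} $R$ satisfies a stated privacy guarantee on all of $\mathcal X$, and $f$ is any randomized function.
\end{definition}

Congeniality in this sense is the guarantee of \cite[Theorem~2.1]{gm}, called differential privacy subject to invariants in \cite{bgm}. Every two-phase mechanism with an $\epsilon$-differentially private measurement satisfies it. The induced subspace private mechanisms of Gao, Gong and Yu are all two-phase \cite[Theorem~12]{subspace}.

The next lemma is the extension theorem of Borgs, Chayes, Smith and Zadik \cite{extend}. We recall its short proof.

\begin{lemma}\label{lem:extend}
Let $M^*$ be $\epsilon$-congenial. For each value $t$ of $T$, there is a $2\epsilon$-differentially private mechanism $M_t$ on $\mathcal X$ that has the same law as $M^*$ on $\{x:T(x)=t\}$.
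\end{lemma}

\begin{proof}
Let $p_x$ be the density of $M^*(x)$ with respect to a common measure. Give $M_t(x)$ a density proportional to $\min_{x':T(x')=t}e^{\epsilon\dist(x,x')}p_{x'}$. This equals $p_x$ when $T(x)=t$. Changing one record alters both this function and its integral by a factor of at most $e^\epsilon$.
\end{proof}

Draw $\tilde t$ uniformly from the values of $T$. Then $(\tilde t,M_{\tilde t}(x))$ is $2\epsilon$-differentially private, and conditioning it on $\tilde t=T(x)$ recovers $M^*$. Thus every congenial mechanism arises from conditioning, which justifies the name. Throughout, $c$ and $C$ denote positive absolute constants.

\section{A table defined by its invariants}\label{sec:table}

\subsection{Tabulating the urban population}

Each record consists of a place in $\{0,1,\ldots,B\}$ and a category in $\{0,1,\ldots,K\}$. Place $0$ stands for ``elsewhere'' and category $0$ for ``other.'' For $b,j\ge1$, let $t_b$ be the population of place $b$, and let $y_{bj}$ be the number of its residents in category $j$. The invariants are $T(x)=(t_1,\ldots,t_B)$, and the query is
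\[
s(x)=\sum_{b=1}^B a_b\,y_b\in\mathbb R^K,\qquad a_b=\mathbf 1(t_b\ge h),\qquad y_b=(y_{b1},\ldots,y_{bK}).
\]
We measure accuracy by the worst-case root mean squared error per cell,
\[
\err(M)=\max_x\left(K^{-1}\,\E\|M(x)-s(x)\|_2^2\right)^{1/2}.
\]

Without a mandate, a curator might publish noisy populations $\tilde t=T(x)+U'$, classify the places by $\tilde t$, and publish $\sum_b\mathbf 1(\tilde t_b\ge h)y_b+U$. Let all coordinates of $U$ and $U'$ be independent Double Geometric variables, with mass at $u\in\mathbb Z$ proportional to $e^{-\epsilon|u|/2}$. This mechanism is $2\epsilon$-differentially private. Conditioning it on $\tilde t=T(x)$ gives
\begin{equation}\label{eq:congenial}
M^*(x)=s(x)+U.
\end{equation}

\begin{theorem}\label{thm:main}
Let $0<\epsilon\le1$, $h\ge5K/\epsilon$ and $n\ge Bh$, and define $\Delta$ by \eqref{eq:rate}.
\begin{enumerate}
\item[(a)] The mechanism \eqref{eq:congenial} is $\epsilon$-congenial, and $\err(M^*)\le\sqrt8/\epsilon$.
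\item[(b)] Every two-phase mechanism whose measurement is $\epsilon^2/2$-zCDP, and in particular every one whose measurement is $\epsilon$-differentially private, has error at least $c\Delta$.
\item[(c)] There is a two-phase mechanism with an $\epsilon^2/2$-zCDP measurement and error at most $C\Delta\sqrt{1+(\log B)/K}$. There is also one with an $\epsilon$-differentially private measurement and error at most $C\Delta\log^{3/2}(2B/\epsilon)$.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof of (a)]
Databases with the same invariants have the same $a_b$, so they satisfy $\|s(x)-s(x')\|_1\le2\dist(x,x')$. This gives \eqref{eq:dp}. Each coordinate of $U$ has mean zero and variance $1/(2\sinh^2(\epsilon/4))\le8/\epsilon^2$.
\end{proof}

We prove (c) next and (b) in Section~\ref{sec:uncertainty}. Table~\ref{tab:compare} displays the two regimes. For example, take $\epsilon=1$, $K=B$, $h=5K$ and $n=Bh$. Conditioning has error below $3$, whereas the best two-phase error is of order $n^{1/4}$.

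\begin{table}[ht]
\caption{Order of the error per cell under the assumptions of Theorem~\ref{thm:main}. The lower left entry omits logarithmic factors.}\label{tab:compare}
\begin{tabular}{lcc}
\toprule
 & $K\le\epsilon^2B$ & $K\ge\epsilon^2B$\\
\midrule
Conditioning & $1/\epsilon$ & $1/\epsilon$\\
Best two-phase mechanism & $\sqrt K/\epsilon^2$ & $\sqrt B/\epsilon$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Making the most of two phases}\label{sec:upper}

The obvious procedure adds Laplace noise of scale $2/\epsilon$ to every $y_{bj}$ and later sums over the urban places. Its measurement is $\epsilon$-differentially private, and its error is at most $\sqrt{8B}/\epsilon$. This attains the first term of \eqref{eq:rate}.

Measuring $s(x)$ directly is costly, because one person can carry an entire place across the threshold. Once the local tables are roughly known, however, only their residuals remain to be summed, and these are small. Algorithm~\ref{alg:two} exploits this. The device of recentering at a rough private estimate and then clipping is familiar from private mean estimation \cite{coinpress}.

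\begin{algorithm}[ht]
\caption{Two-phase tabulation by residuals}\label{alg:two}
\begin{tabbing}
\enspace Input: confidential database $x$, odd clipping map $\chi:\mathbb R^K\to\mathbb R^K$;\\
\enspace Measure:\\
\qquad step 1, release $\tilde y_b=y_b+Z_b$ for $b=1,\ldots,B$;\\
\qquad step 2, release $\tilde v=\sum_b a_b\,\chi(y_b-\tilde y_b)+G$;\\
\enspace Post-process: compute $a$ from $T(x)$, and output $\tilde v+\sum_b a_b\tilde y_b$.
\end{tabbing}
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:main}(c)]
Put $\sigma=2/\epsilon$ and $L=\sigma(\sqrt K+\sqrt{2\log B})$. Let $\chi$ be the projection onto the Euclidean ball of radius $L$. Take independent $Z_b\sim N(0,\sigma^2I)$ and $G\sim N(0,8L^2\epsilon^{-2}I)$.

Step 1 has $\ell_2$ sensitivity $\sqrt2$. In step 2, with $\tilde y$ fixed, one record affects at most two summands. Each changes by at most $L$ if its $a_b$ changes, and by at most $\sqrt2\le L$ otherwise. Hence each step is $\epsilon^2/4$-zCDP.

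The error is $G+\sum_ba_b(Z_b-\chi(Z_b))$, a sum of independent centered terms. Gaussian concentration gives $P(\|Z_b\|_2>L+\sigma u)\le e^{-u^2/2}/B$ for $u\ge0$, so $\E\|Z_b-\chi(Z_b)\|_2^2\le2\sigma^2/B$. The mean squared error per cell is therefore at most
\[
8L^2/\epsilon^2+2\sigma^2\le C(K+\log B)/\epsilon^4.
\]
The better of this procedure and the obvious one proves the zCDP claim. Appendix~\ref{app:pure} gives the modification for pure differential privacy.
\end{proof}

\section{An uncertainty principle for post-processing}\label{sec:uncertainty}

The measurement must hide both the local tables and the urban status of each place, yet their product must be recoverable once the statuses are announced. To see the conflict, we take a Fourier transform in the tables. An accurate answer forces the frequencies to be widely spread along the vector of statuses. That spread in turn reveals the statuses, which privacy forbids.

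\subsection{From counts to frequencies}

Throughout this section, $h>K$ and $n\ge Bh$. Fix a two-phase mechanism with finite error $\alpha$. We include the coins of $f$ in the measurement, so that $f$ is deterministic. Let $p_x(r)$ be the density of $R(x)$ with respect to a common measure $\mu$, and let $A(x,x')=\int\sqrt{p_xp_{x'}}\,d\mu$. We use privacy only through two numbers $\eta>0$ and $\omega\in(0,1]$ such that
\begin{equation}\label{eq:affinity}
A(x,x')\ge1-\eta^2/2\ \ \text{if }\dist(x,x')=1,\qquad A(x,x')\ge\omega\ \ \text{if }\dist(x,x')\le2.
\end{equation}
Jensen's inequality gives $A\ge\exp(-\mathrm{KL}/2)$. Under $\epsilon^2/2$-zCDP we may thus take $\eta=\epsilon/\sqrt2$ and $\omega=e^{-\epsilon^2}$. Under $\epsilon$-differential privacy we may also take $\omega=e^{-\epsilon}$.

\paragraph{A family of databases.}
Let $\ell=\lceil h/K\rceil\ge2$. For $w\in\{-1,1\}^B$ and $y\in\{0,\ldots,\ell-1\}^{B\times K}$, build $x(w,y)$ as follows. Reserve $h$ people for each place $b$. The first $h-1$ live in $b$. The last lives in $b$ if $w_b=1$ and in place $0$ otherwise. Among the first $h-1$, fix $K$ disjoint groups of $\ell-1$ people, and give category $j$ to the first $y_{bj}$ members of group $j$. All other people have category $0$, and those not reserved live in place $0$.

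Then $a_b=(1+w_b)/2$, and the invariants depend only on $w$. Flipping one $w_b$, or changing one $y_{bj}$ by one, changes a single record.

Let $w$ be uniform. Independently, draw the $y_{bj}$ i.i.d.\ from
\[
\nu(i)=\frac{2}{\ell+1}\sin^2\frac{\pi(i+1)}{\ell+1},\qquad 0\le i<\ell.
\]
This prior satisfies $\sum_i\sqrt{\nu(i)\nu(i+1)}=\cos\frac{\pi}{\ell+1}\ge\frac12$. Let $\psi(w,y,r)$ be the square root of the joint density of $(w,y,R)$, extended by zero to $y\in\mathbb Z^{B\times K}$. It is a unit vector in $L^2$.

The error in cell $j$ is $e_j=\sum_ba_by_{bj}-f_j(r,w)$. Writing $\alpha_j=\|e_j\psi\|$, we have $\sum_j\alpha_j^2\le K\alpha^2$. Label the categories in increasing order of $\alpha_j$, so that
\begin{equation}\label{eq:risks}
\sum_{j\le k}\alpha_j^2\le k\alpha^2\qquad\text{for every }k\le K.
\end{equation}

\paragraph{The frequency distribution.}
For $\theta$ in the torus $(\mathbb R/2\pi\mathbb Z)^{B\times K}$, with normalized Haar measure, put
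\[
\phi(w,\theta,r)=\sum_y\psi(w,y,r)\,e^{\mathrm i\langle\theta,y\rangle}.
\]
By Parseval's identity, $|\phi|^2$ is a probability density under which $w$ is still uniform. For the rest of this section, $P$ and $\E$ without subscripts refer to this distribution.

Let $F_b$ be the operator that flips $w_b$, and $Y_{bj}$ the operator that shifts $y_{bj}$ by one. The Fourier transform commutes with $F_b$ and turns $Y_{bj}$ into multiplication by $e^{\mathrm i\theta_{bj}}$. By \eqref{eq:affinity}, $\langle\psi,F_b\psi\rangle\ge1-\eta^2/2$ and $\langle\psi,Y_{bj}\psi\rangle\ge(1-\eta^2/2)\cos\frac\pi{\ell+1}$. Consequently
\begin{equation}\label{eq:smooth}
\|\phi-F_b\phi\|\le\eta,\qquad \E\sin^2\theta_{bj}\le\E(2-2\cos\theta_{bj})\le\bar\eta^2:=\eta^2+(\pi K/h)^2.
\end{equation}

Accuracy enters through the next lemma. It is a form of Heisenberg's inequality, whose expression in terms of Fisher information goes back to Stam \cite{stam}. Let $a^{(j)}$ be the $B\times K$ matrix with $a$ in column $j$ and zeros elsewhere, and let $D_j=\sum_ba_b\,\partial/\partial\theta_{bj}$.

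\begin{lemma}\label{lem:heisenberg}
Put $\phi_\lambda(w,\theta,r)=\phi(w,\theta+\lambda a^{(j)},r)$. For every real $\lambda$ and every real $g(w,\theta)$ that is smooth in $\theta$,
\[
\big\||\phi_\lambda|-|\phi|\big\|\le|\lambda|\,\alpha_j,\qquad \E\,D_jg\le2\alpha_j\,(\E g^2)^{1/2}.
\]
\end{lemma}

\begin{proof}
Since $f_j(r,w)$ does not involve $y$, the Fourier transform of $e^{\mathrm i\lambda e_j}\psi$ is $e^{-\mathrm i\lambda f_j}\phi_\lambda$. Hence
\[
\big\||\phi_\lambda|-|\phi|\big\|\le\|(e^{\mathrm i\lambda e_j}-1)\psi\|\le|\lambda|\alpha_j.
\]
For $\lambda>0$, the Cauchy--Schwarz inequality now gives
\[
\E\left[g(w,\theta)-g(w,\theta-\lambda a^{(j)})\right]=\int g\left(|\phi|^2-|\phi_\lambda|^2\right)\le\lambda\alpha_j\left(\|g\phi\|+\|g\phi_\lambda\|\right).
\]
Divide by $\lambda$ and let $\lambda\to0$.
\end{proof}

As a first application, take $g=a_1\sin\theta_{1j}$. Then $\E D_jg=\langle a_1\psi,Y_{1j}\psi\rangle\ge\omega/4$ and $\E g^2\le\min\{1,\bar\eta^2\}$. This holds for every $j$, so
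\begin{equation}\label{eq:base}
\alpha\ge\frac{\omega}{8\min\{1,\bar\eta\}}.
\end{equation}
The stronger bounds come from using all places at once.

\subsection{Small budgets}

Privacy of the statuses implies that $w$ cannot lie close to a low-dimensional subspace determined by the frequencies. We prove this with the standard raising and lowering operators of the discrete cube.

\begin{lemma}\label{lem:subspace}
Let $W=W(\theta)$ be a real matrix with $B$ columns, depending continuously on $\theta$, with rank at most $k$ and operator norm at most $1$. Then
\[
\left(\E\|Ww\|_2^2\right)^{1/2}\le\eta\sqrt B+\sqrt k.
\]
\end{lemma}

\begin{proof}
The operator $\partial_b=w_b(1-F_b)/2$ has adjoint $\partial_b^*=w_b(1+F_b)/2$. Thus $\partial_b+\partial_b^*=w_b$ and $\partial_b\partial_b^*-\partial_b^*\partial_b=F_b$, while operators with different indices commute. Put $Q_i=\sum_bW_{ib}\partial_b$, so that multiplication by $(Ww)_i$ is $Q_i+Q_i^*$. The bound on the operator norm and \eqref{eq:smooth} give
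\[
\sum_i\|Q_i\phi\|^2\le\sum_b\|\partial_b\phi\|^2\le B\eta^2/4.
\]
Moreover $Q_iQ_i^*-Q_i^*Q_i=\sum_bW_{ib}^2F_b$ and $\sum_{i,b}W_{ib}^2\le k$. Therefore $\sum_i\|Q_i^*\phi\|^2\le B\eta^2/4+k$. The triangle inequality completes the proof.
\end{proof}

\begin{theorem}\label{thm:small}
Suppose that $n\ge Bh$, $h\ge\pi K/\eta$, and the measurement satisfies the first condition in \eqref{eq:affinity}. Let $k\in\{1,\ldots,K\}$ be such that $\beta=\eta+\sqrt{k/B}<1/7$. Then
\[
\alpha\ \ge\ \frac{(1-7\beta)\sqrt k}{4\,\bar\eta\,\beta}.
\]
\end{theorem}

\begin{proof}
Let $S$ be the $B\times k$ matrix with entries $\sin\theta_{bj}$, $j\le k$. Our test functions are the coefficients of a ridge regression of $w$ on $S$:
\[
g=NS^\top w,\qquad N=(S^\top S+\tau^2I)^{-1},\qquad\tau^2=B\bar\eta^2.
\]
The matrices $2\tau NS^\top$ and $SNS^\top$ both satisfy the hypotheses of Lemma~\ref{lem:subspace}. Hence
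\begin{equation}\label{eq:gnorm}
\left(\E\|g\|_2^2\right)^{1/2}\le\frac{\beta\sqrt B}{2\tau},\qquad\left(\E\|Sg\|_2^2\right)^{1/2}\le\beta\sqrt B.
\end{equation}
Lemma~\ref{lem:heisenberg}, the Cauchy--Schwarz inequality and \eqref{eq:risks} then give
\begin{equation}\label{eq:divupper}
\sum_{j\le k}\E D_jg_j\le\frac{\alpha\beta\sqrt{kB}}{\tau}.
\end{equation}

We now bound the same sum from below. The only nonzero column of $D_jS$ is the $j$th, which equals $u_j=(a_b\cos\theta_{bj})_b$. Differentiating $g$ yields
\begin{equation}\label{eq:div}
D_jg_j=N_{jj}\,u_j^\top w-N_{jj}\,u_j^\top Sg-(NS^\top u_j)_j\,g_j.
\end{equation}
Since $a_bw_b=a_b$,
\[
u_j^\top w\ge\frac B2-\Big|\sum_ba_b-\frac B2\Big|-\sum_b(1-\cos\theta_{bj}).
\]
Also $(\tau^2+\sum_b\sin^2\theta_{bj})^{-1}\le N_{jj}\le\tau^{-2}$, so Jensen's inequality and \eqref{eq:smooth} give $\E N_{jj}\ge1/(2\tau^2)$. Using the uniformity of $w$ and $\bar\eta^2\le2\eta^2\le\eta$, we obtain
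\[
\E\,N_{jj}u_j^\top w\ge\frac B{\tau^2}\left(\frac14-\frac1{2\sqrt B}-\frac{\bar\eta^2}2\right)\ge\frac B{4\tau^2}(1-2\beta).
\]
By \eqref{eq:gnorm} and $\|u_j\|_2\le\sqrt B$, the other two terms in \eqref{eq:div} have expected absolute values at most $B\beta/\tau^2$ and $B\beta/(4\tau^2)$, respectively. Thus
\[
\sum_{j\le k}\E D_jg_j\ge\frac{kB}{4\tau^2}(1-7\beta).
\]
Comparison with \eqref{eq:divupper} proves the claim.
\end{proof}

When $B$ is large, the denominator contains the privacy parameter twice. One factor pays for hiding the local tables, and the other for hiding the statuses. Algorithm~\ref{alg:two} pays the same two factors in its two steps.

\subsection{No fixed budget is enough}

With a large budget, the measurement may reveal most of the statuses, and Theorem~\ref{thm:small} no longer applies. A positive fraction of their entropy must nevertheless remain. We show that an accurate answer would leave almost none.

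\begin{theorem}\label{thm:large}
Suppose that $h>K$, $n\ge Bh$, and the measurement satisfies the second condition in \eqref{eq:affinity}. Then
\[
\alpha\ge c\,\omega^7\sqrt{\min\{B,K\}}.
\]
In particular, for every $\epsilon>0$, an $\epsilon$-differentially private measurement forces $\alpha\ge ce^{-7\epsilon}\sqrt{\min\{B,K\}}$.
\end{theorem}

\begin{proof}
Put $\zeta=c_0\omega^3$, where the absolute constant $c_0\le1$ is small enough that $4\zeta\log_2(e/\zeta)\le\omega^2/32$ for all $\omega\in(0,1]$. Let $k=\min\{K,\lfloor\zeta B\rfloor\}$, and let $C_0$ be a large absolute constant. If $k<C_0\omega^{-9}$, then $\min\{B,K\}\le C\omega^{-12}$, and the bound $\alpha\ge\omega/8$ from \eqref{eq:base} suffices. Assume therefore that $k\ge C_0\omega^{-9}$.

Define $S$ as in the previous proof, and put $c_b(\theta)=k^{-1}\sum_{j\le k}\cos\theta_{bj}$. Call place $b$ \emph{active} at $\theta$ if $|c_b(\theta)|\ge\omega/4$. Call $(w,\theta)$ \emph{separable} if some $v\in\mathbb R^k$ satisfies
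\[
a_b=\mathbf 1\left(|(Sv)_b|>1\right)
\]
at all but at most $\zeta B$ of the active places. Let $\mathcal N$ be the set of pairs that are not separable.

\emph{Step 1: privacy makes $\mathcal N$ likely.}
By \eqref{eq:affinity} and the choice of $\nu$, we have $\langle F_b\psi,Y_{bj}^{\pm1}\psi\rangle\ge\omega/2$. Averaging over both signs and over $j\le k$ gives $\int|c_b||\phi||F_b\phi|\ge\omega/2$. The region where $b$ is inactive contributes at most $\omega/4$. Let $q_b$ be the conditional probability that $w_b=1$, given $\theta$, $r$ and the other coordinates of $w$. Then
\[
\E\left[\mathbf 1(b\text{ active})\,2\sqrt{q_b(1-q_b)}\right]=\int\mathbf 1(b\text{ active})\,|\phi||F_b\phi|\ge\frac\omega4.
\]
The binary entropy of $q$, in bits, is at least $4q(1-q)$. Write $w_{\mathrm{act}}$ for the restriction of $w$ to the active places. The Cauchy--Schwarz inequality, the chain rule, and the fact that conditioning reduces entropy give
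\[
H(w_{\mathrm{act}}\mid\theta,r)\ge B\omega^2/16.
\]

For fixed $\theta$, the pattern $(\mathbf 1(|(Sv)_b|>1))_b$ is determined by which of the rows of $S$ and their negatives lie in a halfspace of $\mathbb R^k$. Halfspaces have VC dimension $k+1\le2\zeta B$. By Sauer's lemma \cite{sauer}, the number of patterns is at most $(2eB/(k+1))^{k+1}\le(e/\zeta)^{2\zeta B}$. There are at most $(e/\zeta)^{\zeta B}$ sets of exceptions. Spending one bit to say whether $(w,\theta)$ is separable, we get
\[
H(w_{\mathrm{act}}\mid\theta,r)\le1+3\zeta B\log_2(e/\zeta)+B\,P(\mathcal N).
\]
Since $1\le\zeta B$, the two entropy bounds imply
\begin{equation}\label{eq:likely}
P(\mathcal N)\ge\omega^2/32.
\end{equation}

\emph{Step 2: a small random shift almost always avoids $\mathcal N$.}
Set
\[
\kappa=\frac{\omega^2}{1024},\qquad\tau=\sqrt{\frac{k}{\kappa\zeta}},\qquad\delta=\frac{96\,\tau}{\omega k}.
\]
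Then $\delta^2=C_1\omega^{-7}/k$ for an absolute constant $C_1$, and $\delta\le\omega/8$ if $C_0$ is large enough. Fix any $(w,\theta)$. For uniform $\sigma\in\{-1,1\}^k$, put $\theta^\sigma=\theta+\delta\sum_{j\le k}\sigma_ja^{(j)}$. We claim that
\begin{equation}\label{eq:thin}
P_\sigma\left((w,\theta^\sigma)\in\mathcal N\right)\le e^{-\kappa k/2}.
\end{equation}

Let $\Pi$ project onto the eigenvectors of $S^\top S$ with eigenvalue above $B/\kappa$, where $S=S(\theta)$. The trace of $S^\top S$ is at most $Bk$, so $\Pi$ has rank at most $\kappa k$. For a standard Gaussian vector $G$,
\[
\E_\sigma e^{\|\Pi\sigma\|_2^2/4}=\E_G\E_\sigma e^{\langle\Pi G,\sigma\rangle/\sqrt2}\le\E_Ge^{\|\Pi G\|_2^2/4}\le2^{\kappa k/2}.
\]
By Markov's inequality, $\|\Pi\sigma\|_2\le\omega\sqrt k/16$ except with probability at most $e^{-\kappa k/2}$.

For such a $\sigma$, put $v=\sigma-\Pi\sigma$. Then $\|Sv\|_2^2\le Bk/\kappa$, so $|(Sv)_b|\le\tau$ at all but at most $\zeta B$ places. The addition formula for sines gives
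\[
\left(S(\theta^\sigma)v\right)_b=\cos(\delta a_b)(Sv)_b+a_b\sin\delta\,\Big[kc_b(\theta)-\sum_{j\le k}\sigma_j(\Pi\sigma)_j\cos\theta_{bj}\Big].
\]
If $b$ is active at $\theta^\sigma$, then $|c_b(\theta)|\ge\omega/4-\delta\ge\omega/8$. The sum inside the bracket has absolute value at most $\sqrt k\|\Pi\sigma\|_2\le\omega k/16$. Hence the second term vanishes when $a_b=0$, and has absolute value at least $(\delta/2)(\omega k/16)=3\tau$ when $a_b=1$. The vector $v/\tau$ therefore shows that $(w,\theta^\sigma)$ is separable. This proves \eqref{eq:thin}.

\emph{Step 3: accuracy makes $\mathcal N$ unlikely.}
Gross's logarithmic Sobolev inequality \cite{gross} states that every real function $u$ on the uniform cube satisfies
\[
\mathrm{Ent}(u^2):=\E_\sigma\Big[u^2\log\frac{u^2}{\E_\sigma u^2}\Big]\le\frac12\sum_{j\le k}\E_\sigma\left(u(\sigma)-u(\sigma^j)\right)^2,
\]
where $\sigma^j$ is $\sigma$ with coordinate $j$ flipped. For a set $\mathcal B$ of probability at most $e^{-\kappa k/2}$, the variational formula for entropy gives
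\[
\frac{\kappa k}2\,\E_\sigma\left[u^2\mathbf 1_{\mathcal B}\right]\le\mathrm{Ent}(u^2)+(\log2)\,\E_\sigma u^2.
\]
Apply both inequalities to $u(\sigma)=|\phi(w,\theta^\sigma,r)|$ and $\mathcal B=\{\sigma:(w,\theta^\sigma)\in\mathcal N\}$, and integrate over $(w,\theta,r)$. Translations preserve Haar measure. By Lemma~\ref{lem:heisenberg}, the integral of the $j$th squared difference is at most $4\delta^2\alpha_j^2$. With \eqref{eq:risks}, this yields
\[
\frac{\kappa k}2\,P(\mathcal N)\le2\delta^2k\alpha^2+\log2=2C_1\omega^{-7}\alpha^2+\log2.
\]
By \eqref{eq:likely}, the left side is at least $2^{-16}\omega^4k$. For large $C_0$ it follows that $\alpha^2\ge c\omega^{11}k$. Finally, $k\ge\zeta\min\{B,K\}/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
Take $\eta=\epsilon/\sqrt2$ and $\omega=1/e$. Then $h\ge\pi K/\eta$ and $\bar\eta\le\epsilon$. If $\eta>1/16$, apply Theorem~\ref{thm:large}. If $B<256$, apply \eqref{eq:base}. Otherwise take $k=\min\{K,\lfloor B/256\rfloor\}$ in Theorem~\ref{thm:small}. Then $\beta\le1/8$, and
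\[
\alpha\ge\frac{\sqrt k}{32\,\epsilon\,(\epsilon+\sqrt{k/B})}\ge\frac1{64}\min\left\{\frac{\sqrt B}\epsilon,\frac{\sqrt k}{\epsilon^2}\right\}.
\]
Either $k=K$ or $k\ge B/512$. In both cases the right side is at least $c\Delta$.
\end{proof}

When $K=B$, Theorem~\ref{thm:large} says that a two-phase mechanism needs a pure privacy budget of at least $\frac1{14}\log B-O(1)$ to match what conditioning achieves at budget $1$. This is the right order. At budget $2\log B$, Double Geometric noise on the local tables gives bounded error, because it leaves all but an expected $O(1/B)$ fraction of their cells untouched.

\section{Separating the public from the residual}\label{sec:factor}

We now ask for the budget at which two phases can reproduce \emph{every} congenial mechanism. Write each record as $(u_i,z_i)\in\mathcal U\times\mathcal Z$, and let the invariants be \emph{additive}:
\[
T(x)=\sum_{i=1}^n\varphi(u_i),\qquad\varphi:\mathcal U\to\mathbb Z^m.
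\]
This includes any collection of counts or margins. The $z_i$ hold the remaining attributes.

Let $\mathcal D=\{\varphi(u)-\varphi(u'):u,u'\in\mathcal U\}$ be the set of changes that one record can cause. For $g$ in the group generated by $\mathcal D$, let $|g|$ be the least number of elements of $\mathcal D$ that sum to $g$. Define
\[
V(\rho)=\#\{g:|g|\le\rho\},\qquad\Phi(L)=\min_{\rho=0,1,2,\ldots}\left\{\frac L{\rho+1}+\epsilon V(\rho)\right\}.
\]
The first term is the cost of locating the invariants to within distance $\rho$. The second is the cost of preparing an answer for every value they might then take. The next theorem shows that no better strategy exists in general.

\begin{theorem}\label{thm:factor}
Let $T$ be additive, and suppose that $32\log(2n|\mathcal U|)\le L\le\epsilon n$.
\begin{enumerate}
\item[(a)] For every $\mathcal Z$ and every $\epsilon$-congenial $M^*$, some two-phase mechanism with a $6\Phi(L)$-differentially private measurement is within total variation distance $e^{-L}$ of $M^*$ on every database. When $L=\epsilon n$, the two laws can be made identical.
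\item[(b)] There are a finite $\mathcal Z$ and an $\epsilon$-congenial $M^*$ such that no two-phase mechanism with a $\Phi(L)/32$-differentially private measurement is within total variation distance $e^{-L}$ of $M^*$ on every database.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Let $\rho$ attain the minimum. Since $\Phi(L)\le L+\epsilon$, we have $V(\rho)\le n+1$. The function $V$ is submultiplicative, so $V(\rho+1)\le(n+1)|\mathcal U|^2\le e^L$. Draw $\xi$ with $P(\xi=g)$ proportional to $\exp(-6L|g|/(\rho+1))$. Summing over shells of width $\rho+1$ shows that this distribution exists and that
\[
\beta:=P(|\xi|>\rho)\le\sum_{i\ge1}e^{(i+1)L-6iL}\le\tfrac12e^{-2L}.
\]

The measurement releases $\tilde t=T(x)+\xi$. For every value $t$ of $T$ with $|t-\tilde t|\le\rho$, it also releases an independent draw from the mechanism $M_t(x)$ of Lemma~\ref{lem:extend}. Its budget is at most $6L/(\rho+1)+2\epsilon V(\rho)$.

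The post-processor returns the draw for $t=T(x)$ if there is one. Otherwise it draws from $M_t(x_0)$, where $x_0$ is a fixed public database. Identifying mechanisms with their laws, the output is $(1-\beta)M_t(x)+\beta M_t(x_0)$. This is within $\beta$ of $M^*(x)$.

Now let $L=\epsilon n$. Privacy of $M_t$ gives $\beta M_t(x_0)\le\frac12M_t(x)$ for all $x$. In the measurement, replace $M_t(x)$ by the probability measure
\[
M_t'(x)=\frac{M_t(x)-\beta M_t(x_0)}{1-\beta}.
\]
For $p\ge2q$, the derivative of $\log(p-q)$ with respect to $\log p$ is at most $2$. Hence $M'_t$ is $4\epsilon$-differentially private. The total budget remains at most $6\Phi(L)$, and the output law is now exactly $M^*(x)$.

(b) We first find integers $\rho\ge0$ and $J\ge1$ with
\begin{equation}\label{eq:choice}
J\le V(\rho),\qquad\epsilon\rho J\le L,\qquad\epsilon J\ge\Phi(L)/4.
\end{equation}
Let $\rho_0$ be the largest integer with $\epsilon\rho_0V(\rho_0)\le L$. If $\epsilon V(\rho_0)\ge L/(\rho_0+1)$, take $\rho=\rho_0$ and $J=V(\rho_0)$. Otherwise take $\rho=\rho_0+1$ and $J=\lfloor L/(\epsilon\rho)\rfloor$. In either case, \eqref{eq:choice} follows from the maximality of $\rho_0$ and from $\Phi(L)\le L/(\rho_0+1)+\epsilon V(\rho_0)$. In particular, $\rho J\le n$ and $J\le n$.

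Choose distinct $g_1,\ldots,g_J$ with $|g_j|\le\rho$, and devote $\rho$ separate records to each. This gives a vector $u^0\in\mathcal U^n$ from which each of the values $t^j=T(u^0)+g_j$ can be reached by changing at most $\rho$ records.

Let $Q=\lceil e^{\epsilon n/4}\rceil$ and $\mathcal Z=\{1,\ldots,Q\}^J$, so that each person answers $J$ questions. When $T(x)=t^j$, let $M^*$ report a popular answer to question $j$ by the exponential mechanism \cite{expmech}:
\[
P\left(M^*(x)=v\right)\ \propto\ \exp\left(\tfrac\epsilon2\,\#\{i:z_{ij}=v\}\right).
\]
For other values of $T$, let $M^*$ be constant. This mechanism is $\epsilon$-congenial. If everyone gives the same answers $z\in\mathcal Z$ and $T(x)=t^j$, it reports $z_j$ except with probability at most $(Q-1)e^{-\epsilon n/2}\le e^{-L/4}$.

Suppose that $f(R,T)$ is within $e^{-L}$ of $M^*$, and that $R$ has budget $\epsilon'\le\Phi(L)/32\le\epsilon J/8$. Then $\epsilon'\rho\le L/8$. Let $x^z$ be the database with first attributes $u^0$ and unanimous answers $z$. It is within distance $\rho$ of a unanimous database with invariants $t^j$, so
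\[
P\left(f(R(x^z),t^j)\ne z_j\right)\le e^{L/8}\cdot2e^{-L/4}\le\frac1{2J}.
\]
Thus all of $z$ can be recovered from $R(x^z)$ with probability at least $1/2$.

We finish with a packing argument as in \cite{ht}. The $Q^J$ databases $x^z$ are within distance $n$ of one another. On any one of them, each of the $Q^J$ possible reconstructions therefore has probability at least $e^{-\epsilon'n}/2$. Hence $J\epsilon n/4\le J\epsilon n/8+\log2$, which contradicts $\epsilon n\ge32\log2$.
\end{proof}

\begin{example}[exact group totals]
Divide the population into $m+1$ groups, and let the sizes of $m$ of them be invariant. Then $\binom{\rho+m}{m}\le V(\rho)\le(2\rho+1)^m$. Fix $m$, and take $L\ge\epsilon$ in the range of Theorem~\ref{thm:factor}. The budget needed to reproduce every $\epsilon$-congenial mechanism is of order
\[
\epsilon^{1/(m+1)}L^{m/(m+1)}\ \text{ to within }e^{-L},\qquad\text{and}\qquad\epsilon\,n^{m/(m+1)}\ \text{ exactly.}
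\]
\end{example}

\section{Discussion}\label{sec:discussion}

\subsection{Two readings of one gap}

For a curator who accepts privacy subject to invariants as the standard, our results support Gong and Meng's recommendation. A two-phase design pays to hide the invariants in its measurement and then publishes them anyway. When the invariants determine what is tabulated, that payment can dominate the error.

For someone interpreting a published budget, the results are a caution. It is tempting to read ``$\epsilon$-differentially private subject to invariants'' as ``reveals no more than the invariants together with an $\epsilon$-differentially private release.'' Theorem~\ref{thm:large} shows that this reading fails for the simple mechanism \eqref{eq:congenial}, even if the second $\epsilon$ is multiplied by an arbitrary constant.

Both conclusions concern the worst case. The databases of Section~\ref{sec:uncertainty} have all $B$ places within one resident of the threshold, and we make no claim about the errors of any actual census product. The records in Theorem~\ref{thm:factor}(b) have exponentially many possible values. By contrast, those in Theorem~\ref{thm:main} have only $(B+1)(K+1)$.

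\subsection{Other limits on private tabulation}

Abowd et al.\ \cite{microdata} proved an uncertainty principle for private microdata, which trades the accuracy of a sum against that of its parts. It arises from the requirement that the output be nonnegative. Our bounds impose no such requirement, and they apply equally to an analyst who is given the noisy measurements themselves.

An error of order $\sqrt B$ is familiar from reconstruction attacks, where one release must support many subset sums \cite{dn}. It also appears when two parties privately compute the inner product of their vectors \cite{twoparty,hmst}. In those settings, the subset is unknown to the party holding the data. Our measurement knows the subset and needs to support only that one. Algorithm~\ref{alg:two} uses this knowledge to get well below $\sqrt B$ when $K$ is small and $B$ is large, so those bounds do not transfer directly.

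\subsection{Future directions}

Several questions remain. Is the logarithmic loss under pure differential privacy in Theorem~\ref{thm:main}(c) necessary? What is the correct exponent of $\omega$ in Theorem~\ref{thm:large}? More broadly, the threshold rule lets one record reclassify at most two places, whereas a rule that draws districts or sampling strata from exact counts may let one record reclassify many. A formula for the two-phase error in terms of the stability of the rule would tell a curator, table by table, when conditioning is worth the change in design.

\appendix

\section{The Residual Mechanism under Pure Privacy}\label{app:pure}

We complete the proof of Theorem~\ref{thm:main}(c). Using Laplace noise alone in step 2 of Algorithm~\ref{alg:two} would cost a factor of $K$ in place of $\sqrt K$. We therefore keep the Gaussian noise and repair its tails, using the standard device of mixing in a component that does not depend on the protected input. Put
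\[
\delta=\frac\epsilon4,\qquad L=\frac2\delta\log(2B),\qquad\Lambda=\frac{16}\delta\log\frac{2B}\delta,\qquad\sigma^2=\frac{2\Lambda}\delta.
\]
In step 1, let the coordinates of $Z_b$ be independent Laplace variables of scale $2/\delta$. Let $\chi$ clip each coordinate to $[-L,L]$.

Write $w_b=2a_b-1$. Independently for each place, set $\tilde w_b=w_b$ with probability $1-1/B$, and otherwise draw $\tilde w_b$ uniformly from $\{-\Lambda,\Lambda\}$. These variables are not released. Replace step 2 by
\[
\tilde v=\sum_b\frac{1+\tilde w_b}2\,\chi(y_b-\tilde y_b)+G+Z',
\]
where $G\sim N(0,\sigma^2KL^2I)$ and $Z'$ has independent Laplace coordinates of scale $2\Lambda/\delta$. The post-processing is unchanged.

\paragraph{Privacy.}
Step 1 has budget $\delta$. Given $\tilde y$, step 2 is defined for arbitrary $w$ and $y$. One record changes $y$ by at most $2$ in $\ell_1$ norm and changes at most two of the $w_b$. We make these changes in turn. Conditionally on $\tilde w$, the change in $y$ moves the sum by at most $2\Lambda$ in $\ell_1$ norm. The noise $Z'$ covers this at budget $\delta$.

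Now consider a change in $w_b$. The vector $z=\chi(y_b-\tilde y_b)/2$ satisfies $\|z\|_2^2\le KL^2$. Hence $G$ has the law of $\sigma G_0z+G'$, where $G_0$ is standard normal and $G'$ is an independent Gaussian vector. The output thus depends on $w_b$ only through $\tilde w_b+\sigma G_0$. With $\gamma$ denoting the $N(0,\sigma^2)$ density, this variable has density
\[
\left(1-\frac1B\right)\gamma(u-w_b)+\frac{\gamma(u-\Lambda)+\gamma(u+\Lambda)}{2B}.
\]
The second term does not depend on $w_b$. For $|u|\le\Lambda$, flipping $w_b$ changes the first term by a factor of at most $e^{2\Lambda/\sigma^2}=e^\delta$. For $|u|>\Lambda$, the second term is at least $\gamma(u-w_b)$ times
\[
\frac1{2B}\exp\left(\frac{(\Lambda-1)^2}{2\sigma^2}\right)\ge\frac1{2B}e^{\Lambda\delta/16}=\frac1\delta,
\]
so the density changes by a factor of at most $1+\delta$. Each flip therefore costs at most $\delta$, and the total budget is at most $4\delta=\epsilon$.

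\paragraph{Accuracy.}
The error is
\[
G+Z'+\sum_ba_b\left(Z_b-\chi(Z_b)\right)-\sum_b\frac{\tilde w_b-w_b}2\,\chi(Z_b).
\]
Each of the two sums has independent centered terms. In any one cell, the four displayed pieces have second moments at most $\sigma^2KL^2$, $8\Lambda^2/\delta^2$, $4/\delta^2$ and $8\Lambda^2/\delta^2$, respectively. The root mean squared error is thus at most $C\sqrt K\,\epsilon^{-2}\log^{3/2}(2B/\epsilon)$. Taking the better of this mechanism and the obvious procedure of Section~\ref{sec:upper} completes the proof.

\end{document}
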